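# Kernel interpolation in Sobolev spaces is an optimal Monte Carlo method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum norm interpolation in the Sobolev space $H^s$ is inconsistent in fixed dimension. We prove that integrals of the interpolant nevertheless converge at the best possible rate. Let $d\ge3$ and $s>d/2$, let the $n$ inputs be i.i.d. with a smooth density, and let the target lie in $H^t$ with $0\le t<2s-d/2$. At every noise level $\sigma\ge0$, integrating the interpolant against a smooth weight supported inside the domain gives a root mean squared error $O(\sigma n^{-1/2}+n^{-1/2-t/d})$. No randomized algorithm has a better rate, even if it knows $t$ and $\sigma$ and selects its points adaptively. For $\sigma=0$ this determines the rate of Bayesian Monte Carlo for such weights, and improves the known bounds by a factor $n^{-1/2}$. The proof uses the decay of Newton basis functions and the invariance of the sample under measure preserving flows.

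**Keywords:** Kernel interpolation, benign overfitting, Bayesian quadrature, radial basis functions

## 1. Introduction

Estimators that fit noisy data exactly can predict well when the dimension is large (Bartlett et al., 2020; Liang and Rakhlin, 2020). In fixed dimension, the results for standard kernels are negative. Rakhlin and Zhai (2019) proved that interpolation with the Laplace kernel is inconsistent in odd dimensions. Using the theory of radial basis functions, Buchholz (2022) extended this to all dimensions and to $H^s$ with $d/2<s<3d/4$. Later lower bounds cover all $s>d/2$ (Haas et al., 2023), other kernels on grids (Beaglehole et al., 2023), stronger norms (Yang, 2025) and non-Hilbertian Sobolev spaces (Karhadkar et al., 2026).

The mechanism is local. The interpolant makes an error of order one in a ball of radius $n^{-1/d}$ around a typical data point, and the square loss adds these errors up. This leaves open how much the interpolant has learned about the target. In an integral, such as the average prediction over a test population, the errors carry signs and can cancel. We show that they cancel as much as is possible for any method. This holds for the approximation error as well as for the noise.

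Integrating a kernel interpolant at i.i.d. points is also a classical numerical method, known as Bayesian Monte Carlo (Rasmussen and Ghahramani, 2002); see Mahsereci and Karvonen (2026) for a survey. For noiseless integrands in $H^s$, Briol et al. (2019) proved the rate $n^{-s/d+\epsilon}$, and Krieg and Sonnleitner (2024) removed the $\epsilon$. For integrands in $H^t$ with $t<s$, Kanagawa et al. (2020) obtained rates up to $n^{-t/d}$ under hypotheses on the quadrature weights or on the separation of the points. These bounds take the worst integrand for the realized points, so they cannot go below $n^{-t/d}$.

The optimal rate for randomized methods is $n^{-1/2-t/d}$ (Bakhvalov, 1959; Novak, 1988). It is usually reached with specially designed points, or by fitting a surrogate on one batch and correcting it on a second (Oates et al., 2019). Cai et al. (2023) and Blanchet et al. (2023) analyze the two-batch approach with noise. For smoothness at most one, the nearest neighbour rule of Leluc et al. (2025) avoids the split. To our knowledge, it was not known that the plain interpolant already attains the optimal rate. Our contributions are the following.

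- We determine the order of the error of integrals of the interpolant in terms of the sample size, the noise, the bandwidth and the smoothness of target and weight.
- We deduce that for smooth weights one fixed kernel is minimax optimal for all noise levels and all $0\le t<2s-d/2$. No regularization, tuning or sample splitting is needed. Optimality fails for $t>2s-d/2$.
- We prove a central limit theorem for noisy labels. Such results were available for kernel regression with a positive ridge (Tuo and Zou, 2024).
- We control the bias of interpolation at random points by moving the sample along flows that preserve its law. This works for fractional $s$ and non-uniform densities.

## 2. Setting and main result

We fix the assumptions, state the results and then outline the proof.

### 2.1. Setting

We use the Matérn kernels $k_\gamma$ on $\mathbb R^d$ with bandwidth $\gamma$, given by
$$\hat k_\gamma(\xi)=(1+\gamma^2|\xi|^2)^{-s}.$$
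Their reproducing kernel Hilbert space (RKHS) is $H^s=H^s(\mathbb R^d)$. Let $f_\gamma$ be the function of least RKHS norm with $f_\gamma(x_i)=y_i$ for $1\le i\le n$.

**Assumption 1** *Either $d\ge3$ and $s>d/2$, or $d=2$ and $1<s<2$. The bandwidth $\gamma\in[n^{-1/d},1]$ is deterministic and may depend on $n$.*

This includes the Laplace kernel, $s=(d+1)/2$, for every $d\ge2$.

**Assumption 2** *The points of $X=\{x_1,\dots,x_n\}$ are i.i.d. with a density $\rho$ on a bounded Lipschitz domain $\Omega$, and $0<c_\rho\le\rho\le C_\rho$ on $\Omega$.*

**Assumption 3** *The labels are $y_i=f^*(x_i)+\varepsilon_i$, where $f^*\in H^t$ and $0\le t<2s-d/2$. The $\varepsilon_i$ are i.i.d. and independent of $X$, with mean zero and variance $\sigma^2\ge0$.*

The target need not be continuous. Its values at the $x_i$ are defined almost surely.

**Assumption 4** *The weight $g$ lies in $L^\infty\cap H^b$ for some $0\le b\le d/2$ and vanishes outside a compact set $K\subset\Omega$. If $b>0$, then $\rho$ is $C^\infty$ in a neighbourhood of $K$.*

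The integral $\int gf_\gamma$ equals $\sum_iw_iy_i$, where $w=K_\gamma(X,X)^{-1}\big(\int g\,k_\gamma(\cdot-x_i)\big)_i$ and $K_\gamma(X,X)$ is the kernel matrix. We study the error
$$\Delta_n=\int g\,(f_\gamma-f^*)\,dx .$$

### 2.2. Main results

**Theorem 1** *Under Assumptions 1–4, for all $n\ge n_0$,*
$$(\mathbb E\Delta_n^2)^{1/2}\le C\big(\|g\|_\infty+\|g\|_{H^b}\big)\Big[\frac{\sigma}{\sqrt n}+\|f^*\|_{H^t}\Big(n^{-(t+b)/d}+(n\gamma^d)^{-2s/d}\Big)\Big].\tag{1}$$
*The constants $C$ and $n_0$ depend only on $d,s,t,b,\Omega,\rho$ and $K$.*

None of the three terms can be improved. Part (a) of the next theorem is classical and is included for completeness.

**Theorem 2** *Let $t\ge0$, let Assumptions 1 and 2 hold, and let $n$ be large. The following hold with $c>0$ independent of $n$, $\gamma$ and $\sigma$.*

*(a) Let $0\neq g\in C_c^\infty(\Omega)$, and let the noise be Gaussian with $\sigma^2\le n$. Every estimator of $\int gf^*$ from $n$ evaluations, at points that may be chosen randomly and adaptively, has root mean squared error at least $c(\sigma n^{-1/2}+n^{-1/2-t/d})$ for some $f^*$ with $\|f^*\|_{H^t}\le1$.*

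*(b) For the same $g$, there is $f^*$ with $\|f^*\|_{H^t}\le1$ and $(\mathbb E\Delta_n^2)^{1/2}\ge c(n\gamma^d)^{-2s/d}$.*

*(c) If $K$ has interior points and $0\le b\le d/2$, there are $g$ supported in $K$ and $f^*$, with $\|g\|_\infty+\|g\|_{H^b}\le1$ and $\|f^*\|_{H^t}\le1$, such that $(\mathbb E\Delta_n^2)^{1/2}\ge cn^{-(t+b)/d}$.*

For fixed $\gamma$ the last term in (1) is negligible, because $t+d/2<2s$. Taking $b=d/2$ gives the statement in the title.

**Corollary 3** *Let Assumptions 1–3 hold with $\gamma$ fixed and $\rho$ smooth, and let $0\ne g\in C_c^\infty(\Omega)$. For Gaussian noise with $0\le\sigma^2\le n$,*
$$\sup_{\|f^*\|_{H^t}\le1}(\mathbb E\Delta_n^2)^{1/2}\asymp\sigma n^{-1/2}+n^{-1/2-t/d},$$
*and this is the minimax rate over all randomized algorithms. For the Laplace kernel the admissible range is $0\le t<d/2+1$.*

The same rate holds for all smooth weights at once.

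**Corollary 4** *Let Assumptions 1–3 hold with $\gamma$ fixed and $\rho$ smooth. For $\psi\in C_c^\infty(\Omega)$, $r>d/2$ and $n\ge n_0$,*
$$\mathbb E\|\psi(f_\gamma-f^*)\|_{H^{-r}}^2\le C\big(\sigma^2n^{-1}+\|f^*\|_{H^t}^2\,n^{-1-2t/d}\big).$$

**Corollary 5** *Let Assumptions 1–4 hold with $t+b\ge d/2$. Keep $\gamma$, $f^*$, $g\ne0$ and the law of the noise fixed, with $\sigma>0$. Then $n|w|^2$ and its reciprocal are bounded in probability, and $\Delta_n/(\sigma|w|)$ converges in law to $N(0,1)$.*

With $b=0$, Corollary 5 applies to indicator weights and needs no smoothness of $\rho$.

**Remark 6** *By Theorem 2(b), the interpolant is not optimal for $\sigma=0$ and $t>2s-d/2$. At the endpoint $t=2s-d/2$, Theorem 1 gives optimality up to a factor $n^\epsilon$ for every $\epsilon>0$. Assumption 4 requires the sample to cover a neighbourhood of the support of $g$. We do not treat weights that reach $\partial\Omega$, such as $g=\rho$, where we expect an additional boundary bias.*

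### 2.3. Proof overview

We bound the variance and the bias in two separate propositions. The first uses no smoothness of $g$ or $\rho$.

**Proposition 7** *Under Assumptions 1–4 with $b=0$, for $n\ge n_0$,*
$$\operatorname{Var}(\Delta_n)^{1/2}\le C\|g\|_\infty\Big[\frac\sigma{\sqrt n}+\|f^*\|_{H^t}\big(n^{-1/2-t/d}+(n\gamma^d)^{-2s/d}\big)\Big].$$
*Moreover, there is $p>2$ with $\mathbb E[\,|w_i|^p\mid x_i]\le C(\|g\|_\infty/n)^p$.*

**Proposition 8** *Under Assumptions 1–4, for $n\ge n_0$,*
$$|\mathbb E\Delta_n|\le C\|g\|_{H^b}\|f^*\|_{H^t}\big(n^{-(t+b)/d}+(n\gamma^d)^{-2s/d}\big).$$

Adding the two bounds gives Theorem 1. Their proofs have four ingredients.

**Geometric arguments.** A function that vanishes on the sample is small except in holes of the sample. We measure the holes locally, which avoids logarithmic losses, as in Krieg and Sonnleitner (2024). Close points are handled by explicit cardinal functions whose norms are bounded by products over the neighbours.

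**Decay of Newton basis functions.** Adding a point changes the interpolant by a multiple of a Newton basis function (Müller and Schaback, 2009). Outside a ball of radius $L$, this function has norm roughly $(Ln^{1/d})^{-s}$ at most. That is enough because $s>d/2$. The proof is a Caccioppoli iteration, a method used for integer $s$ and quasi-uniform points by Hangelbroek et al. (2010).

**Variance arguments.** We insert the decay into the Efron–Stein inequality. Variance bounds based on the decay of a Green function are familiar from stochastic homogenization (Gloria and Otto, 2011).

**Functional analytic arguments.** The quadrature error is represented by a random function of size $n^{-2s/d}$ that oscillates on the scale $n^{-1/d}$. We show that its expectation does not oscillate: for smooth $g$, every derivative of it still has size $n^{-2s/d}$. The reason is that moving the sample by a flow is equivalent to keeping the sample fixed and deforming the inner product of $H^s$. Orthogonal projections depend smoothly on the inner product, uniformly in the subspace. The use of iterated commutators here is in the spirit of Beals (1977).

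**Relation to Buchholz (2022).** We study the same estimator, and for $d\ge2$ our range of $s$ contains the range in that paper. Its lower bound needs only the norm of the interpolant and a well separated subset of the sample. An upper bound has to account for every point, including clusters, and for the signs of the errors. From that paper we take the use of off-diagonal estimates to treat non-local norms. The bump interpolants used below for $s\le d/2+1$ go back to Rakhlin and Zhai (2019).

## 3. Proof

Put $h=n^{-1/d}$, $\kappa=1/\gamma\in[1,1/h]$, $\nu=s-d/2$ and $A=(\kappa^2-\Delta)^s$. We write
$$\langle u,v\rangle=\int(\kappa^2+|\xi|^2)^s\,\hat u\,\overline{\hat v}\,d\xi,\qquad\|u\|^2=\langle u,u\rangle,$$
with the unitary Fourier transform. This norm is a multiple of the RKHS norm. The $L^2$ norm is $\|\cdot\|_2$.

Constants in $\lesssim$ do not depend on $n,\gamma,\sigma,f^*,g$ or the sample. The letter $\ell$ denotes a power of $\ln n$ that may change from line to line, and $n$ is large. Fix $\chi\in C_c^\infty(B(0,2))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1)$. Put $\chi_{x,L}=\chi((\cdot-x)/L)$.

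Let $N_X=\{u\in H^s:u|_X=0\}$. Interpolation on $X$ is the orthogonal projection onto $N_X^\perp$. For $q\in L^2$, define $G_Xq\in N_X$ by $\langle G_Xq,u\rangle=\int qu$ for all $u\in N_X$. The noiseless error is $\mathcal E(f,g)=\int gf-\sum_iw_if(x_i)$. These definitions give
$$\Delta_n=\sum_iw_i\varepsilon_i-\mathcal E(f^*,g),\qquad\mathcal E(f,g)=\langle G_Xg,f\rangle\quad\text{for }f\in H^s.\tag{2}$$

We make two reductions. First, let $\Lambda=4^{\lceil s\rceil}\ge16$. Choose $\delta>0$ so that, for all $z\in K$, the closure of $B(z,5\Lambda\delta)$ lies in $\Omega$ and, if $b>0$, in the open set where $\rho$ is smooth. By linearity and a finite smooth partition of unity, we may assume that $g$ is supported in $B(z,\delta/(2\Lambda))$ for one $z\in K$. Sections 3.2 and 3.3 use only that it is supported in $B(z,\delta/\Lambda)$.

Second, normalize $\|f^*\|_{H^t}\le1$ and write $f^*=f_1+f_2$, where $f_1$ contains the frequencies $|\xi|\le1/h$. For $0\le b\le d/2$,
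$$\|f_2\|_2\le h^t,\qquad h^{2s}\|Af_1\|_{H^{-b}}\lesssim h^{t+b}+(h\kappa)^{2s}.\tag{3}$$
Also $\|f_1\|\lesssim h^{\min(t-s,0)}+\kappa^s$. Since $\min(t+s,2s)>t+d/2$ and $2\ell\kappa^s\le\ell^2+\kappa^{2s}$, we get
$$h^{2s}\ell\,\|f_1\|\lesssim h^{t+d/2}+(h\kappa)^{2s}.\tag{4}$$

### 3.1. The geometric part

Appendix A defines an energy density $e_u\ge u^2$ with $\int e_u\asymp\|u\|^2$. For a small constant $c_1>0$ and $x\in\Omega$, let $R(x)$ be the maximum of $h$ and
$$\sup\{r\le1:\ B(x,r)\cap\Omega\text{ contains a ball of radius }c_1r\text{ with no point of }X\}.$$
For $U\subset\Omega$ put $R(U)=\sup_{x\in U}R(x)$, and write $R_\Omega=R(\Omega)$.

**Lemma 9** *If $c_1$ is small enough, then for all $u\in N_X$, $x\in\Omega$, $r\ge R(x)$ and $U\subset\Omega$,*
$$\int_{B(x,r)}u^2\lesssim r^{2s}\int_{B(x,r)}e_u,\qquad\|u\|_{L^2(U)}\lesssim R(U)^s\|u\|.\tag{5}$$
*For every $p>0$ and deterministic $U$,*
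$$\mathbb E\,R(U)^p\le C_p\,h^p\ln^{p/d}(2+\operatorname{diam}U/h),\tag{6}$$
*and this remains true if two prescribed sample points are deleted. If $q\in L^2$ vanishes outside $\Omega$, then*
$$\mathbb E\|G_Xq\|^2\lesssim h^{2s}\|q\|_2^2.\tag{7}$$

The proof is in Section B.1. Deleting points only increases $R$, so (6) also holds conditionally on two sample points.

We turn to clusters. Let $\lambda=\min(\nu,1)$. Assumption 1 gives $d/\lambda>2$. For a large constant $C_1$, put $\mu(r)=C_1r^{-\lambda}$ for $r\le1$ and $\mu(r)=1$ for $r>1$. Define
$$M_j=\prod_{i\ne j}\mu(|x_i-x_j|/h).$$

**Lemma 10** *There are $u_j\in H^s$, supported in $B(x_j,h)$ and with $u_j(x_i)=\delta_{ij}$, such that every $F=\sum_jc_ju_j$ satisfies*
$$\|F\|^2+h^{-2s}\|F\|_2^2\lesssim h^{-2\nu}\sum_jc_j^2M_j^2.\tag{8}$$
*For $0<p<d/\lambda$, $i\ne j$ and $L\ge h$,*
$$\mathbb E[M_j^p\mid x_j]\le C_p,\qquad\mathbb E[M_j^p\mathbf 1_{|x_i-x_j|\le L}\mid x_j]\le C_pL^d.\tag{9}$$

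The proof is in Section B.2.

### 3.2. The radial basis function part

The next lemma is deterministic and needs no separation of the points. It is proved in Section B.3.

**Lemma 11** *Let $B(x,\Lambda L)\subset\Omega$ and $R=R(B(x,\Lambda L))$. Suppose that $\phi\in N_X$ is orthogonal to every $u\in N_X$ that vanishes on $B(x,L/\Lambda)$. Then*
$$\|(1-\chi_{x,L})\phi\|\lesssim(R/L)^s\|\phi\|.\tag{10}$$
*If $F\in H^s$ vanishes on $B(x,4L)$, then*
$$|\langle\phi,F\rangle|\lesssim(R/L)^s\|\phi\|\big(\|F\|+L^{-s}\|F\|_2\big).\tag{11}$$

By (5), $\|G_Xg\|\lesssim R_\Omega^s\|g\|_2$. Applying (10) with centre $z$ and $L=\delta$ gives
$$\|(1-\chi_{z,\delta})G_Xg\|\lesssim R_\Omega^{2s}\|g\|_2.\tag{12}$$

We now single out the point $x=x_n$ and put $X'=X\setminus\{x\}$. Until the end of Section 3.3, all radii $R$ refer to $X'$. The Newton function $\phi=\phi_x$ is the normalized representer of evaluation at $x$ in $N_{X'}$. Thus $\|\phi\|=1$, $\phi(x)>0$ and
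$$\langle u,\phi\rangle=u(x)/\phi(x)\quad\text{for }u\in N_{X'}.\tag{13}$$
It spans the orthogonal complement of $N_X$ in $N_{X'}$. Put $\alpha=\int g\phi$. Adding $x$ to $X'$ therefore changes the quadrature of a function $f$ by
$$\alpha\langle F,\phi\rangle,\quad\text{for any }F\in H^s\text{ with }F=f\text{ on }X.\tag{14}$$
Taking $F=u_n$ and using (8), we obtain
$$|w_n|\lesssim h^{-\nu}M_n|\alpha|.\tag{15}$$

Call $x\in\Omega$ *near* if $|x-z|<2\delta$, and *far* otherwise. Let $\mathcal L$ be the set of scales $4\delta\cdot2^{-k}\ge h$ with $k\ge0$. Fix $s'\in(d/2,s)$. For near $x$, put $R_L=R(B(x,\Lambda L))$ and
$$\Theta=\max_{L\in\mathcal L}(R_L/h)^{2s}(h/L)^{s-s'}.$$
For far $x$, put $\Theta=0$. Bound the maximum by a sum and apply (6). This shows that every moment of $\Theta$ is bounded, conditionally on $x$ and any one other sample point. Finally, define
$$\mathcal Sq(x)=\sum_{L\in\mathcal L}(h/L)^{s'}\|q\|_{L^2(B(x,2L))}.$$
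Since $s'>d/2$,
$$\|\mathcal Sq\|_\infty\lesssim h^{d/2}\|q\|_\infty,\qquad\|\mathcal Sq\|_2\lesssim h^{d/2}\|q\|_2.\tag{16}$$

**Lemma 12** *For every $X'$ and every $u\in H^s$,*
$$\int_\Omega\langle u,\phi_x\rangle^2dx\lesssim R_\Omega^d\|u\|^2.\tag{17}$$
*For far points,*
$$\sup_{x\text{ far}}\alpha^2\lesssim R_\Omega^{4s}\|g\|_2^2,\qquad\int_{x\text{ far}}\alpha^2\,dx\lesssim R_\Omega^{4s+d}\|g\|_2^2.\tag{18}$$
*There is a constant $C_2\ge1$ such that for near $x$, $f\in H^{2s}$ and $F=\sum_jc_ju_j$,*
$$|\alpha|\lesssim h^s\Theta\,\mathcal Sg(x),\qquad|\langle f,\phi\rangle|\lesssim h^s\Theta\,\mathcal S(Af)(x)+R_\Omega^s\|f\|,\tag{19}$$
$$|\langle F,\phi\rangle|\lesssim h^{-\nu}\Theta\sum_{L\in\mathcal L}(h/L)^{s'}\Big(\sum_{j:\,|x_j-x|\le C_2L}c_j^2M_j^2\Big)^{1/2}.\tag{20}$$

**Proof** In (17) we may replace $u$ by its projection onto $N_{X'}$. By (13), multiplying $u$ by $\chi_{x,R_\Omega}$ does not change $\langle u,\phi_x\rangle$. Lemma 14(a) and (5) then give $\langle u,\phi_x\rangle^2\lesssim\int_{B(x,3R_\Omega)}e_u$. Integrating over $x$ proves (17).

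For far $x$, (13) gives $\alpha=\langle G_{X'}g,\phi\rangle=\langle(1-\chi_{z,\delta})G_{X'}g,\phi\rangle$. So (18) follows from (12) and (17).

Now let $x$ be near. By (13), Lemma 11 applies to $\phi$ at every scale in $\mathcal L$. Let $L_0\in[h,2h)$ be the smallest scale. Write $\chi_{x,4\delta}=\sum_L\psi_L$, where $\psi_{L_0}=\chi_{x,L_0}$ and $\psi_L=\chi_{x,L}-\chi_{x,L/2}$ for $L>L_0$. For $L>L_0$, (5) and (10) give
$$\|\psi_L\phi\|_2\le\|(1-\chi_{x,L/2})\phi\|_{L^2(B(x,2L))}\lesssim R_L^s(R_L/L)^s\le h^s\Theta(h/L)^{s'}.$$
For $L=L_0$ the same final bound follows from (5), up to a constant. Hence
$$\Big|\int q\,\chi_{x,4\delta}\phi\Big|\lesssim h^s\Theta\,\mathcal Sq(x).$$
Taking $q=g$ proves the first part of (19), since $\chi_{x,4\delta}=1$ on the support of $g$. For the second part, take $q=Af$ and use $\|(1-\chi_{x,4\delta})\phi\|\lesssim R_\Omega^s$.

For (20), split $F$ according to $|x_j-x|$. Assign the indices with $8L\le|x_j-x|<16L$ to the scale $L<4\delta$, and those with $|x_j-x|\ge32\delta$ to $L=4\delta$. The part assigned to $L$ vanishes on $B(x,4L)$. Apply (11) and (8) to it, and note that $(R_L/L)^s\le\Theta(h/L)^{s'}$. For the remaining indices, which have $|x_j-x|<8L_0$, use $\|\phi\|=1\lesssim\Theta$ and (8). A suitable $C_2$ exists because $\Omega$ is bounded. ■

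### 3.3. The variance part

**Proof of Proposition 7** Normalize $\|g\|_\infty\le1$. By (15), (16), (18) and (19),
$$|w_n|\lesssim h^dM_n\big(\Theta+R_\Omega^{2s}h^{-s-d/2}\big).$$
All moments of the bracket, given $x$, are bounded because $s>d/2$. Hölder's inequality and (9) give $\mathbb E[|w_n|^p\mid x]\lesssim n^{-p}$ for every fixed $p<d/\lambda$. This proves the claim about the weights. It also shows that the noise contributes $\sigma^2\mathbb E|w|^2\lesssim\sigma^2/n$ to the variance, and that $\mathcal E(f,g)$ is square integrable for $f\in L^2$.

The Efron–Stein inequality (Appendix A) and (14) give
$$\operatorname{Var}\mathcal E(f,g)\le h^{-d}\,\mathbb E\big[\alpha^2\langle F,\phi\rangle^2\big].\tag{21}$$
We apply this to $f_1$ and $f_2$ separately.

*Low frequencies.* Take $F=f_1$. By (17), (18) and (6), far points contribute $\lesssim h^{4s+d}\ell\|f_1\|^2$ to the expectation. For near points we have $|\alpha|\lesssim h^{s+d/2}\Theta$. Conditioning on $x$ and using (19) and (16), their contribution is
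$$\lesssim h^{2s+d}\big(h^{2s+d}\|Af_1\|_2^2+h^{2s}\ell\|f_1\|^2\big).$$
With (3) and (4), this yields
$$(\operatorname{Var}\mathcal E(f_1,g))^{1/2}\lesssim h^{2s+d/2}\|Af_1\|_2+h^{2s}\ell\|f_1\|\lesssim h^{t+d/2}+(h\kappa)^{2s}.$$

*High frequencies.* Take $F=\sum_jf_2(x_j)u_j$. For $j<n$, Hölder's inequality, (9) and the conditional moments of $\Theta$ give
$$\mathbb E\big[\Theta^4M_j^2\mathbf 1_{|x_j-x|\le C_2L}\mid x_j\big]\lesssim L^d.$$
Here the indicator is kept in both Hölder factors. For $j=n$ the same expectation is bounded by a constant. Therefore
$$\mathbb E\Big[\Theta^4\sum_{j:\,|x_j-x|\le C_2L}f_2(x_j)^2M_j^2\Big]\lesssim(1+nL^d)\|f_2\|_2^2\lesssim(L/h)^d\|f_2\|_2^2.$$
By (20) and Minkowski's inequality,
$$\mathbb E\big[\alpha^2\langle F,\phi\rangle^2\mathbf 1_{\rm near}\big]^{1/2}\lesssim h^{s+d/2-\nu}\sum_L(h/L)^{s'-d/2}\|f_2\|_2\lesssim h^d\|f_2\|_2.$$

For far points we use $|\langle F,\phi\rangle|\le\|F\|$ and (8). For $j<n$, write $M_j=M_j'\,\mu(|x-x_j|/h)$, where $M_j'$ depends only on $X'$. Since $2\lambda<d$, the two bounds in (18) imply
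$$\int_{x\text{ far}}\alpha^2\mu(|x-x_j|/h)^2dx\lesssim R_\Omega^{4s+d}+h^dR_\Omega^{4s}.$$
Hölder's inequality with (6) and (9) then gives $\mathbb E[\alpha^2M_j^2\mathbf 1_{\rm far}\mid x_j]\lesssim h^{4s+d}\ell$. For $j=n$, the first bound in (18) gives $h^{4s}\ell$ instead. Summing over $j$,
$$\mathbb E\big[\alpha^2\langle F,\phi\rangle^2\mathbf 1_{\rm far}\big]\lesssim h^{4s-2\nu}\ell\|f_2\|_2^2=h^{2s+d}\ell\|f_2\|_2^2\lesssim h^{2d}\|f_2\|_2^2.$$
So (21) gives $\operatorname{Var}\mathcal E(f_2,g)\lesssim h^d\|f_2\|_2^2\le h^{2t+d}$. ■

### 3.4. The functional analytic part

Put $\chi_*=\chi_{z,8\delta}$ and $\bar v_g=\mathbb E\,G_Xg\in H^s$. The expectation exists because $\|G_Xg\|\le\|g\|_2$. The following lemma is the main step in bounding the bias.

**Lemma 13** *Let $r\ge0$. If $r>0$, assume that $\rho$ is smooth on $B(z,5\Lambda\delta)$. Every $g\in H^r$ supported in $B(z,\delta)$ satisfies*
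$$\|\chi_*\bar v_g\|_{H^r}\le C_r\,h^{2s}\|g\|_{H^r}.$$

**Proof** For $q,g\in L^2(\Omega)$, (7) gives
$$\Big|\int q\bar v_g\Big|=|\mathbb E\langle G_Xq,G_Xg\rangle|\lesssim h^{2s}\|q\|_2\|g\|_2.$$
This averaged form of the doubling argument of Schaback (1999) proves the case $r=0$.

For $r>0$, it suffices to prove the bound for integers $r$ and all $g\in C_c^\infty(B(z,2\delta))$. The general case follows by density and interpolation, applied to the linear map $g\mapsto\chi_*\bar v_{\chi_{z,\delta}g}$.

*Step 1: flows.* Fix a coordinate $j$ and choose $i\ne j$. Put $\Psi(y)=y_i\chi_{z,20\delta}(y)$ and
$$V=\rho^{-1}\big((\partial_i\Psi)\mathbf e_j-(\partial_j\Psi)\mathbf e_i\big).$$
This vector field is smooth and compactly supported in $\Omega$. It satisfies $\operatorname{div}(\rho V)=0$ and equals $\mathbf e_j/\rho$ on $B(z,20\delta)$. Its flow $\Phi_\tau$ preserves $\rho\,dx$, so $\Phi_\tau(X)$ has the same law as $X$. Put $D=V\cdot\nabla$.

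*Step 2: deformed inner products.* Define $a_\tau(u,v)=\langle u\circ\Phi_{-\tau},v\circ\Phi_{-\tau}\rangle$. For Schwartz functions, differentiation gives
$$\partial_\tau^ka_\tau(u,v)=\int A_k(u\circ\Phi_{-\tau})\;(v\circ\Phi_{-\tau}),$$
where $A_0=A$ and $A_{k+1}=[D,A_k]+(\operatorname{div}V)A_k$.

The symbol of $A$ equals $p_\kappa(\xi)\big((1+|\xi|^2)^s+\kappa^{2s}\big)$, where $p_\kappa$ is bounded in the symbol class $S^0_{1,0}$ uniformly in $\kappa\ge1$. The map $P\mapsto[D,P]+(\operatorname{div}V)P$ preserves bounded sets of pseudodifferential operators of any given order (Hörmander, 1985, Section 18.1). Hence $A_k$ is an operator of order $2s$ plus $\kappa^{2s}$ times an operator of order zero, both with uniform bounds. Composition with $\Phi_{-\tau}$ is bounded on $H^s$ and on $L^2$. It follows that
$$|\partial_\tau^ka_\tau(u,v)|\le C_k\|u\|\|v\|\quad\text{for }|\tau|\le1.$$

Let $T_\tau$ be the operator on $N_X$ that represents the restriction of $a_\tau$. By Taylor's formula and density, $\tau\mapsto T_\tau$ is smooth in operator norm, with bounds independent of $X$ and $\kappa$. Since $T_0$ is the identity, the same holds for $T_\tau^{-1}$ on a fixed interval around zero.

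*Step 3: differentiation.* Put $v_\tau=(G_{\Phi_\tau(X)}g)\circ\Phi_\tau\in N_X$ and $g_\tau=(g\circ\Phi_\tau)\det\nabla\Phi_\tau$. A change of variables gives $a_\tau(v_\tau,u)=\int g_\tau u$ for all $u\in N_X$. Thus $v_\tau=T_\tau^{-1}G_Xg_\tau$. Its derivatives lie in $N_X$ and satisfy
$$\|\partial_\tau^kv_\tau\|\le C_k\sum_{m\le k}\|G_X\partial_\tau^mg_\tau\|.$$
The right-hand side has a deterministic bound, so we may differentiate under the expectation. By Step 1, $\mathbb Ev_\tau=\bar v_g\circ\Phi_\tau$. Evaluating the derivatives at $\tau=0$, we get for $q\in C_c^\infty(\Omega)$
$$\Big|\int q\,D^k\bar v_g\Big|=\big|\mathbb E\langle G_Xq,\partial_\tau^kv_\tau\rangle\big|\le C_kh^{2s}\|q\|_2\|g\|_{H^k},$$
by the Cauchy–Schwarz inequality and (7). Here $D^k\bar v_g$ is a distributional derivative. Thus $\|D^k\bar v_g\|_{L^2(\Omega)}\le C_kh^{2s}\|g\|_{H^k}$.

On $B(z,20\delta)$ we have $\partial_j=\rho D$. So $\partial_j^k$ is a combination of $1,D,\dots,D^k$ with smooth coefficients there. Consequently $\|\partial_j^k(\chi_*\bar v_g)\|_2\le C_kh^{2s}\|g\|_{H^k}$ for all $j$ and $k$. By Plancherel's theorem, these pure derivatives and the $L^2$ norm control the $H^k$ norm. ■

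**Proof of Proposition 8** Write $\bar{\mathcal E}=\mathbb E\,\mathcal E$. By exchangeability,
$$\bar{\mathcal E}(f,g)=\int(g-m_g)f,\qquad m_g(x)=n\rho(x)\,\mathbb E[w_n\mid x_n=x].$$
By (15) and (9), $m_g(x)^2\lesssim h^{-2d-2\nu}\,\mathbb E[\alpha^2\mid x]$. So (16), (18) and (19) give
$$\|m_g\|_{L^2(\rm near)}\lesssim\|g\|_2,\qquad\|m_g\|_{L^2(\rm far)}\lesssim h^s\ell\|g\|_2,\qquad|\bar{\mathcal E}(f,g)|\lesssim\|f\|_2\|g\|_2.\tag{22}$$
Multiplication by $1-\chi_*$ is bounded for $\|\cdot\|$. Hence (12) and (6) give
$$\|(1-\chi_*)\bar v_g\|\lesssim h^{2s}\ell\|g\|_2.\tag{23}$$
Normalize $\|g\|_{H^b}\le1$.

*Low frequencies.* By (2), Lemma 13, (23), (3) and (4),
$$|\bar{\mathcal E}(f_1,g)|\le\|\chi_*\bar v_g\|_{H^b}\|Af_1\|_{H^{-b}}+\|(1-\chi_*)\bar v_g\|\,\|f_1\|\lesssim h^{t+b}+(h\kappa)^{2s}.$$

*High frequencies.* If $b=0$, then (22) gives $|\bar{\mathcal E}(f_2,g)|\lesssim h^t$ and we are done.

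Let $b>0$. Convolve $g$ at scale $h$ with a function in $C_c^\infty$ that has integral one and vanishing moments of orders $1,\dots,d$. The result $g_1$ is supported in $B(z,\delta/\Lambda)$ and satisfies
$$\|g-g_1\|_2\lesssim h^b,\qquad\|g_1\|_2\lesssim1,\qquad\|g_1\|_{H^{2s}}\lesssim h^{b-2s}.$$
By (22), $|\bar{\mathcal E}(f_2,g-g_1)|\lesssim h^{t+b}$. The function $(1-\chi_{z,2\delta})f_2$ vanishes at near points, so (22) also gives
$$|\bar{\mathcal E}((1-\chi_{z,2\delta})f_2,g_1)|\lesssim h^{t+s}\ell\lesssim h^{t+b}.$$

It remains to treat $\chi_{z,2\delta}f_2$. For $q\in C_c^\infty(B(z,5\delta))$,
$$\bar{\mathcal E}(q,g_1)=\int q\,A(\chi_*\bar v_{g_1})+\langle(1-\chi_*)\bar v_{g_1},q\rangle.$$
Lemma 13 with $r=2s$ and $r=0$ gives $\|A(\chi_*\bar v_{g_1})\|_2\lesssim h^b+(h\kappa)^{2s}$. In the second term the supports are at distance at least $3\delta$. By Lemma 14(b) and (23), that term is $\lesssim h^{2s}\ell\|q\|_2$. Hence
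$$|\bar{\mathcal E}(q,g_1)|\lesssim\big(h^b+(h\kappa)^{2s}\big)\|q\|_2.$$
By (22), this extends by density to $q=\chi_{z,2\delta}f_2$, whose $L^2$ norm is at most $h^t$. ■

## 4. Conclusion

In fixed dimension, whether overfitting is harmful depends on what the interpolant is used for. It is inconsistent for the square loss, yet its integrals against smooth interior weights have the optimal rate at every noise level. For such weights, the second batch in optimal kernel quadrature schemes can improve only the constant when $t<2s-d/2$.

Our proof does not cover weights that reach the boundary, bandwidths chosen from the data, the case $d=1$, or the case $d=2$ with $s\ge2$. It also does not identify the limit of $n|w|^2$, which would give the exact loss of efficiency caused by fitting the noise.

## References

R. A. Adams and J. J. F. Fournier. *Sobolev Spaces*. Academic Press, 2003.

N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskovskogo Universiteta*, 1959.

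P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

D. Beaglehole, M. Belkin, and P. Pandit. On the inconsistency of kernel ridgeless regression in fixed dimensions. *SIAM J. Math. Data Sci.*, 2023.

R. Beals. Characterization of pseudodifferential operators and applications. *Duke Math. J.*, 1977.

J. Blanchet, H. Chen, Y. Lu, and L. Ying. When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. *NeurIPS*, 2023.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

F.-X. Briol, C. J. Oates, M. Girolami, M. A. Osborne, and D. Sejdinovic. Probabilistic integration: a role in statistical computation? *Statistical Science*, 2019.

S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.

X. Cai, C. T. Lam, and J. Scarlett. On average-case error bounds for kernel-based Bayesian quadrature. *TMLR*, 2023.

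E. Di Nezza, G. Palatucci, and E. Valdinoci. Hitchhiker's guide to the fractional Sobolev spaces. *Bull. Sci. Math.*, 2012.

A. Gloria and F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.*, 2011.

M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

T. Hangelbroek, F. J. Narcowich, and J. D. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.*, 2010.

L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.

M. Kanagawa, B. K. Sriperumbudur, and K. Fukumizu. Convergence analysis of deterministic kernel-based quadrature rules in misspecified settings. *Found. Comput. Math.*, 2020.

K. Karhadkar, A. Sietsema, D. Needell, and G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.

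D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 2024.

R. Leluc, F. Portier, J. Segers, and A. Zhuman. Speeding up Monte Carlo integration: control neighbors for optimal convergence. *Bernoulli*, 2025.

T. Liang and A. Rakhlin. Just interpolate: kernel "ridgeless" regression can generalize. *Ann. Statist.*, 2020.

M. Mahsereci and T. Karvonen. Bayesian quadrature. arXiv:2602.16218, 2026.

S. Müller and R. Schaback. A Newton basis for kernel spaces. *J. Approx. Theory*, 2009.

F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 2005.

E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

C. J. Oates, J. Cockayne, F.-X. Briol, and M. Girolami. Convergence rates for a class of estimators based on Stein's method. *Bernoulli*, 2019.

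A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

C. E. Rasmussen and Z. Ghahramani. Bayesian Monte Carlo. *NIPS*, 2002.

R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.*, 1999.

R. Tuo and L. Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248, 2024.

Y. Yang. Sobolev norm inconsistency of kernel interpolation. arXiv:2504.20617, 2025.

## Appendix A. Probabilistic and functional analytic tools

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). Let $Z$ be a square integrable function of independent variables $x_1,\dots,x_n$, and let $Z_i$ be functions that do not depend on $x_i$. Then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

For integer $s$, let $e_u=\kappa^{2s}u^2+\sum_{|\beta|=s}(\partial^\beta u)^2$. For $s=k+\theta$ with $k$ an integer and $0<\theta<1$, let
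$$e_u(y)=\kappa^{2s}u(y)^2+\sum_{|\beta|=k}\int_{\mathbb R^d}\frac{|\partial^\beta u(y)-\partial^\beta u(y')|^2}{|y-y'|^{d+2\theta}}\,dy'.$$
Then $\int e_u\asymp\|u\|^2$. The top order seminorm on a ball $B$ satisfies $|u|_{s,B}^2\le\int_Be_u$. On a fixed ball, $|u|_{s,B}+\|u\|_{L^2(B)}$ is an equivalent norm on $H^s(B)$, and $H^s(B)$ embeds compactly into $C(\bar B)$. For these facts see Adams and Fournier (2003) and Di Nezza et al. (2012).

**Lemma 14** *The following hold for $u,v\in H^s$, uniformly in $\kappa\ge1$, $x$ and $L>0$.*

*(a) $\|\chi_{x,L}u\|^2\lesssim\int_{B(x,3L)}(e_u+L^{-2s}u^2)$.*

*(b) If the supports of $u$ and $v$ are at distance at least $L$, then*
$$|\langle u,v\rangle|\lesssim\iint\frac{|u(y)||v(y')|}{|y-y'|^{d+2s}}\,dy\,dy'\lesssim L^{-2s}\|u\|_2\|v\|_2.$$

*(c) With $\|u\|_{(L)}=\|u\|+L^{-s}\|u\|_2$,*
$$|\langle\chi_{x,L}u,v\rangle-\langle u,\chi_{x,L}v\rangle|\lesssim L^{-1}\|u\|_2^{1/s}\|u\|_{(L)}^{1-1/s}\|v\|_{(L)}.$$

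**Proof** (a) Rescale the bound $|\chi u|_{s,\mathbb R^d}\lesssim|u|_{s,B(0,3)}+\|u\|_{L^2(B(0,3))}$. The term $\kappa^{2s}\|\chi_{x,L}u\|_2^2$ is at most $\int_{B(x,3L)}e_u$.

(b) For integer $s$ the inner product vanishes. Otherwise, insert $a=\kappa^2+|\xi|^2$ into
$$a^s=\frac1{\Gamma(-s)}\int_0^\infty\Big(e^{-\tau a}-\sum_{0\le j<s}\frac{(-\tau a)^j}{j!}\Big)\tau^{-s-1}d\tau.$$
The polynomial terms are differential operators, so they contribute nothing. The remaining kernel is bounded by a multiple of
$$\int_0^\infty\tau^{-d/2-s-1}e^{-|y-y'|^2/(4\tau)}d\tau=C|y-y'|^{-d-2s}.$$
The second bound is Young's inequality.

(c) Put $a(\xi)=(\kappa^2+|\xi|^2)^s$ and $m(\xi)=\kappa+|\xi|+1/L$. In Fourier variables, the difference has kernel $\widehat{\chi_{x,L}}(\xi-\eta)(a(\xi)-a(\eta))$, up to a constant. The ratios $m(\xi)/m(\eta)$ and $m(\eta)/m(\xi)$ are at most $1+L|\xi-\eta|$. So the mean value theorem gives
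$$|a(\xi)-a(\eta)|\lesssim|\xi-\eta|(1+L|\xi-\eta|)^{3s}\,m(\eta)^{s-1}m(\xi)^s.$$
Young's inequality bounds the difference by $CL^{-1}\|m^{s-1}\hat u\|_2\|m^s\hat v\|_2$. Since $s>1$, Hölder's inequality gives $\|m^{s-1}\hat u\|_2\le\|u\|_2^{1/s}\|m^s\hat u\|_2^{1-1/s}$. ■

## Appendix B. Omitted proofs

### B.1. Proof of Lemma 9

The bounds (5) are sampling inequalities of the type proved by Narcowich et al. (2005). We give a short argument. Since $\Omega$ is Lipschitz, there is $c_\Omega>0$ such that $B(x,r)\cap\Omega$ contains a ball of radius $c_\Omega r$ for all $x\in\Omega$ and $r\le1$.

Let $B$ be the unit ball and $B'\subset B$ a ball of radius $c_\Omega$. We claim that, for small $c_1$, we have $\|u\|_{L^2(B)}\le C|u|_{s,B}$ whenever every ball of radius $c_1$ in $B'$ contains a zero of $u$. Otherwise there are functions $u_k$ with $\|u_k\|_{L^2(B)}=1$ and $|u_k|_{s,B}\to0$, whose zeros become dense in such balls $B_k'$. A subsequence converges uniformly to a polynomial of norm one that vanishes on a ball. This is impossible.

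Rescaling proves the first part of (5) for $R(x)<r\le1$. For $r\ge1$ it follows from $e_u\ge u^2$, and for $r=R(x)$ by continuity. For the second part, cover $U$ by balls of radius $R(U)$ with centres in $U$ and bounded overlap.

Suppose that $R(U)>r\ge h$. Then for some $k\ge0$ there is an empty grid cube in $\Omega$, of side $c2^kr$, within distance $2^{k+1}r$ of $U$. For each $k$ there are $\lesssim(1+\operatorname{diam}U/h)^d$ candidates. Each is empty with probability at most $\exp(-c'(n-2)(2^kr)^d)$, even after deleting two points. Hence
$$\mathbb P(R(U)>r)\lesssim(1+\operatorname{diam}U/h)^de^{-c''(r/h)^d},$$
which implies (6).

For (7), partition $\Omega$ into its intersections $Q$ with grid cubes of diameter $h$. Choose $x_Q\in Q$ and put $R_Q=R(x_Q)$. For $u\in N_X$, (5) and the Cauchy–Schwarz inequality give
$$\Big(\int qu\Big)^2\lesssim\Big(\sum_Q\|q\|_{L^2(Q)}^2R_Q^{2s}(R_Q/h)^{d+1}\Big)\int e_u(y)\sum_Q(h/R_Q)^{d+1}\mathbf 1_{|y-x_Q|\le R_Q}\,dy.$$
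The last sum is at most $\sum_Q\min(1,h/|y-x_Q|)^{d+1}\lesssim1$. So the first factor bounds $\|G_Xq\|^2$ up to a constant. Its expectation is $\lesssim h^{2s}\|q\|_2^2$, by (6) applied to single points. ■

### B.2. Proof of Lemma 10

Since $\kappa h\le1$, the left-hand side of (8) is $\lesssim h^{-2\nu}\|F(h\,\cdot)\|_{H^s}^2$. We may therefore rescale to $h=1$ and work with the $H^s$ norm.

If $\nu\le1$, let $r_j=\min(1,\min_{i\ne j}|x_i-x_j|)$ and $u_j=\chi_{x_j,r_j/2}$. Then $\|u_j\|_{H^s}\lesssim r_j^{-\nu}$. If $\nu>1$, let
$$u_j(y)=\chi_{x_j,1/2}(y)\prod_{i:\,0<|x_i-x_j|\le1}\frac{(y-x_i)\cdot(x_j-x_i)}{|x_j-x_i|^2}.$$
The $i$-th factor has norm at most $C/|x_i-x_j|$ in the Banach algebra $C^{\lceil s\rceil}(\bar B(x_j,1))$. In both cases $u_j(x_i)=\delta_{ij}$ and
$$\|u_j\|_{H^s}\lesssim\prod_{i:\,0<|x_i-x_j|\le1}C|x_i-x_j|^{-\lambda}.$$

Partition $\mathbb R^d$ into cubes $Q$ of diameter one. Let $n_Q$ be the number of points in $Q$, and put $F_Q=\sum_{x_j\in Q}c_ju_j$. Lemma 14(b) with $\kappa=1$ gives
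$$|\langle F_Q,F_{Q'}\rangle_{H^s}|\lesssim(1+\operatorname{dist}(Q,Q'))^{-d-2s}\|F_Q\|_{H^s}\|F_{Q'}\|_{H^s}.$$
Summing over pairs of cubes,
$$\|F\|_{H^s}^2\lesssim\sum_Q\|F_Q\|_{H^s}^2\le\sum_Qn_Q\sum_{x_j\in Q}c_j^2\|u_j\|_{H^s}^2.$$
Each point of $Q$ has at least $n_Q-1$ neighbours within distance one, and $n_Q\le2^{n_Q-1}$. So the factor $n_Q$ is absorbed into $M_j^2$ when $C_1$ is large. This proves (8).

In the original scale, the factors of $M_j$ are independent given $x_j$. For $p\lambda<d$, each has $p$-th moment at most $1+C_ph^d=1+C_p/n$. Restricting one factor to $|x_i-x_j|\le L$ replaces its moment by at most $C_p(L^d+h^d)$. This proves (9). ■

### B.3. Proof of Lemma 11

Put $\epsilon=R/L$ and $\chi_r=\chi_{x,r}$. For $L/\Lambda\le r\le4L$ and $u\in N_X$, (5) and Lemma 14(a) give
$$\|\chi_ru\|_2\lesssim R^s\|u\|,\qquad\|\chi_ru\|\lesssim(1+\epsilon^s)\|u\|.\tag{24}$$
This proves (10) if $\epsilon>1/\Lambda$. Assume now that $\epsilon\le1/\Lambda$. Let $u,v\in N_X$ and $L/\Lambda\le r\le L$.

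Applying the first part of (5) to the balls $B(x,2^kr)$, $k\ge3$, gives
$$\int_{|y-x|\ge4r}\frac{|v(y)|}{|y-x|^{d+2s}}\,dy\lesssim L^{-s-d/2}\|v\|.$$
We also have $\|\chi_ru\|_{L^1}\lesssim L^{d/2}R^s\|u\|$. So Lemma 14(b) yields
$$|\langle\chi_ru,(1-\chi_{4r})v\rangle|\lesssim\epsilon^s\|u\|\|v\|.\tag{25}$$
Apply Lemma 14(c) to $\chi_{4r}u$ and $\chi_{4r}v$, and use (24). The two terms created by inserting $\chi_{4r}$ are bounded by (25). Since $\epsilon^s\le\epsilon$, we get
$$|\langle\chi_ru,v\rangle-\langle u,\chi_rv\rangle|\lesssim\epsilon\|u\|\|v\|.\tag{26}$$

For $0\le k\le\lceil s\rceil$, put $r_k=4^kL/\Lambda$, $\zeta_k=1-\chi_{r_k}$ and $\phi_k=\zeta_k\phi$. Then $\phi_{k+1}=\zeta_{k+1}\phi_k$, so (26) gives
$$\|\phi_{k+1}\|^2=\langle\phi_k,\zeta_{k+1}\phi_{k+1}\rangle+O(\epsilon\|\phi_k\|\|\phi_{k+1}\|).$$
By hypothesis, $\langle\phi,\zeta_{k+1}\phi_{k+1}\rangle=0$. The first term on the right therefore equals $-\langle\chi_{r_k}\phi,\zeta_{k+1}\phi_{k+1}\rangle$, which is bounded by (25). Thus
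$$\|\phi_{k+1}\|\lesssim\epsilon\|\phi_k\|+\epsilon^s\|\phi\|.$$
Starting from $\|\phi_0\|\lesssim\|\phi\|$, we obtain (10) after $\lceil s\rceil$ steps.

For (11), write $\phi=\chi_L\phi+(1-\chi_L)\phi$. Use Lemma 14(b) and (24) for the first part, and (10) for the second. ■

### B.4. Proof of Theorem 2

Let $\psi_1,\dots,\psi_{2n}$ be translates of $\chi(\cdot/(c_2h))$ with disjoint supports, where $c_2$ is a small constant. For $|\omega_i|\le1$ and $r\ge0$ we have $\|\sum_i\omega_i\psi_i\|_{H^r}\lesssim h^{-r}$. This is immediate for integer $r$ and follows by interpolation otherwise. In (a) and (b), constants may depend on $g$.

(a) This is the argument of Bakhvalov (1959). Place the bumps in a cube on which $|g|\ge c$. Take $f^*=ch^t\sum_i\omega_i\psi_i$ with independent uniform signs. Reveal to the algorithm the sign of every bump that it queries. At least $n$ signs remain independent and uniform. So the conditional variance of $\int gf^*$ is $\gtrsim nh^{2t+2d}=n^{-1-2t/d}$.

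If $\sigma>0$, also compare the two targets $\pm c\sigma n^{-1/2}g$. For small $c$ they lie in the unit ball of $H^t$. The Kullback–Leibler divergence between the two laws of the observations is at most $2c^2\|g\|_\infty^2$, for every adaptive design. Le Cam's two-point bound gives an error $\gtrsim\sigma n^{-1/2}$.

(b) For any $X$, at least $n$ of these bumps vanish on $X$. Their sum $u\in N_X$ satisfies $|\int gu|\gtrsim1$ and $\|u\|\lesssim h^{-s}$. Hence $\|G_Xg\|\gtrsim h^s$. The function $f=\kappa^{2s}A^{-1}g$ has $\|f\|_{H^t}\le\|g\|_{H^t}$, and (2) gives
$$\mathcal E(f,g)=\kappa^{2s}\|G_Xg\|^2\gtrsim(h\kappa)^{2s}.$$
Independent centred noise only increases the mean squared error. Normalizing $f$ proves the claim.

(c) Let $\psi$ be smooth, supported in $K$ and equal to one on a cube. Put $g(y)=h^b\psi(y)\cos(y_1/h)$. Then $\|g\|_\infty\lesssim1$, and $\|g\|_{H^r}\lesssim h^{b-r}$ for every real $r$. Place the bumps in the part of the cube where $\cos(y_1/h)\ge1/2$. As in (b), $\|G_Xg\|\gtrsim h^{s+b}$. The function $f=h^{t-b-2s}A^{-1}g$ satisfies $\|f\|_{H^t}\lesssim1$ and
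$$\mathcal E(f,g)=h^{t-b-2s}\|G_Xg\|^2\gtrsim h^{t+b}.$$
Dividing $f$ and $g$ by constants finishes the proof. ■

### B.5. Proofs of Corollaries 4 and 5

**Proof of Corollary 4** Put $Z=\psi(f_\gamma-f^*)$. Then
$$\mathbb E\|Z\|_{H^{-r}}^2=\|\mathbb EZ\|_{H^{-r}}^2+\int(1+|\xi|^2)^{-r}\operatorname{Var}\hat Z(\xi)\,d\xi.$$
Apply Proposition 7 to the weights $\psi(y)\cos(\xi\cdot y)$ and $\psi(y)\sin(\xi\cdot y)$. This bounds the variance uniformly in $\xi$, and the integral converges because $r>d/2$. The first term is bounded by duality, using Proposition 8 with $b=d/2$ and $g=\psi q$ for $\|q\|_{H^r}\le1$. ■

**Proof of Corollary 5** We may lower $t$ to $d/2-b$. By Theorem 1 with $\sigma=0$, the maps $f\mapsto\sqrt n\,\mathcal E(f,g)$ are uniformly bounded from $H^t$ to $L^2(\mathbb P)$. They tend to zero on the dense subspace $H^{t'}$, where $t<t'<2s-d/2$. Hence $\sqrt n\,\mathcal E(f^*,g)\to0$ in probability.

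The same argument with $t=b=0$, without the factor $\sqrt n$, gives $\sum_iw_ig(x_i)\to\|g\|_2^2>0$ in probability. This sum is at most $\sqrt n\,|w|\,\|g\|_\infty$. So $n|w|^2$ is bounded below with probability tending to one.

Proposition 7 shows that $n|w|^2$ is bounded in probability. It also gives $\mathbb E\max_i|w_i|^p\lesssim n^{1-p}$ with $p>2$, so $\max_i|w_i|/|w|\to0$ in probability. The Lindeberg theorem, applied conditionally on $X$, shows that $\sum_iw_i\varepsilon_i/(\sigma|w|)$ converges in law to $N(0,1)$. The claim follows from (2). ■
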